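# Leaving Monitors Behind: Broadcasting a Wiener Process to Hold Decoders over Erasure Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** An encoder broadcasts samples of a Wiener process over independent erasure links to monitors that hold the last sample they received. It pays for each packet and for the mean square error, and it learns at once who missed a packet. We ask whether it should retransmit until everyone is served, and what it should do otherwise. For a scalar source and at least two monitors, serving everyone is optimal if and only if there are exactly two monitors, weighted by their Shapley shares of the retransmission cost. For many identical monitors with erasure probability $\lambda$, the value of acknowledgments vanishes. We solve the limiting problem for every source covariance when $\lambda\le1/4$, for isotropic sources of dimension at least two at every $\lambda$, and for scalar sources when $\lambda\le2-\sqrt3$. The last bound is sharp. Beyond it, the best threshold policy repeats each sample a fixed number of times, and its loss is within 13% of optimal. For $\lambda$ near one, it is beaten by a policy that sometimes transmits when the monitors' mean error is zero.

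## I. Introduction

A broadcast packet rarely reaches all of its receivers. After a partial delivery, some monitors know the current state and others do not. The encoder can keep transmitting for the stragglers, or leave them behind until the source has moved again. The first option becomes more expensive as the audience grows, and the second leaves the monitors in disagreement.

Soleymani and Gündüz [1] encode this choice in the *dissemination value of information*. It is defined by a dynamic program whose state contains the errors of both of their monitors, and it is made explicit there for a horizon of one step. This article asks what the program decides in the long run. Does it ever leave a monitor behind, and what does it do when there are many monitors?

We study random-walk sources with expensive packets, for which the model of [1] becomes a sampling problem for a Wiener process. The messages and the linear decoders of [1] are fixed throughout, so "optimal" always refers to the choice of transmission times. We neither use nor assert the optimality of these decoders among all decoders.

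### A. Related Work

Three groups of studies are relevant. The first concerns a single monitor whose error is known to the encoder. Åström and Bernhardsson [2] showed that a threshold rule has one third of the error of periodic sampling. Optimal rules were found for limited sampling budgets [3], multidimensional sources [4], random delays [5], and erasures with feedback [6]. Closest in method are Henningsson [7] and Thelander Andrén et al. [8], who obtain an ellipsoidal trigger for a lossless link from a quartic value function and a Riccati-like equation. Our Theorem 1 extends their idea to erasures and to several monitors.

The second group concerns event-triggered control of integrators with packet loss. Rabi and Johansson [9] and Blind and Allgöwer [10] evaluate and tune prescribed level-crossing rules. We instead optimize over all causal rules.

The third group concerns the age of information with many receivers [11], [12]. In particular, Zhong, Soljanin, and Yates [11] show that it can pay to abandon an update once enough receivers have it. Those schedules do not observe the source.

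We know of no earlier exact long-run solution for source-dependent sampling over a lossy broadcast channel, or over an erasure link without acknowledgments.

### B. Contributions and Outline

We first derive a lower bound of Riccati type for any number of monitors. For scalar sources, we use it to determine exactly when serving everyone is optimal. We then treat large audiences of identical monitors and solve the limiting problem in the three regimes listed in the abstract. In the remaining scalar regime we find the best threshold policy, but we only bound the unrestricted optimum.

Section II states the problem, Section III presents the results, and Section IV proves them. Section V evaluates the formulas, and Section VI concludes. Two lemmas are proved in the Appendix.

### C. Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\mathbf 1$ for the all-ones vector, and $\preceq$ for the semidefinite order. For $\lambda,q\in(0,1)$, we set
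$$
\sigma_m=\frac1{1-\lambda^m},\qquad \psi(q)=\frac{1+6q+q^2}{6(1-q^2)}.
$$
Let $y$ be a Wiener process in $\mathbb R^n$ with covariance $I/n$ per unit time, started at radius $a$ and stopped at radius $b\ge a$ at time $\tau$. Itô's formula gives
$$
\mathsf E\,\tau=b^2-a^2,\qquad \mathsf E\int_0^\tau|y_t|^2dt=\frac{n(b^4-a^4)}{2(n+2)}.\tag{1}
$$

## II. Problem Statement

### A. Broadcast with Acknowledgments

The source $x_t\in\mathbb R^n$ is a Wiener process with $x_0=0$ and covariance $W\succ0$ per unit time, normalized so that $\operatorname{tr}W=1$. There are $M$ monitors, with weights $\omega_i>0$ that sum to one.

Packet $k$ is sent at time $\tau_k$ and carries $x_{\tau_k}$. It is erased on link $i$ with probability $\lambda_i\in(0,1)$, independently across links and packets and independently of the source. Each monitor holds the last value it received, initially zero. The error $e_{i,t}$ is $x_t$ minus this value, and $e_t\in\mathbb R^{Mn}$ stacks the errors.

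A policy is a nondecreasing sequence $\tau_k\to\infty$. Each $\tau_k$ is a stopping time for the filtration generated by the source, private randomness, and the erasure patterns of packets $1,\dots,k-1$. Several packets may be sent at one instant. If $N_T$ counts the packets sent by time $T$, the loss is
$$
\Phi=\limsup_{T\to\infty}\frac1T\,\mathsf E\Big[\theta N_T+\int_0^T\sum_i\omega_i|e_{i,t}|^2dt\Big],\qquad\theta>0.
$$
By Brownian scaling,
$$
\inf\Phi=2\sqrt{\theta C}
$$
for a *tradeoff constant* $C$ that does not depend on $\theta$. A policy with long-run packet frequency $R$ and mean square error (MSE) $D$ can be rescaled to have loss $2\sqrt{\theta RD}$. We call $RD$ its constant.

### B. Identical Monitors and Acknowledgment-Free Policies

The monitors are *identical* if $\lambda_i=\lambda$ and $\omega_i=1/M$. We then write $C_M$ for $C$.

A policy is *acknowledgment-free* if it does not use the erasure patterns. For such a policy, let $y_t$ and $s_t$ be the conditional means of $e_{i,t}$ and $|e_{i,t}|^2$ given the source and the private randomness. Let $v_t=s_t-|y_t|^2\ge0$. Then
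$$
dy=dx\ \text{ and }\ dv=0\ \text{ between packets},\qquad (y,s)\mapsto(\lambda y,\lambda s)\ \text{ at a packet}.\tag{2}
$$
Thus $y$ is the mean error of the audience, and $v$ measures its disagreement. The MSE is the time average of $\mathsf E s_t$, whatever $M$ is. We write $C_\infty$ for the tradeoff constant of this class of policies.

## III. Main Results

We single out two families of policies for scalar sources.

**Definition 1 (Reliable multicast).** Starting from zero errors, the encoder waits until the source has moved by $\pm b$. It then retransmits until every monitor has received the new value, and starts again.

**Definition 2 (Threshold policy).** Given a bounded deterministic sequence $b_k\ge0$, packet $k$ is sent as soon as $|y|\ge b_k$ after packet $k-1$. A special case is *$r$-fold repetition*, which sends $r$ packets at once whenever $|y|$ reaches a fixed level $b$.

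Every rule of the form "transmit when $|y|\ge b(v)$" with $b$ bounded is a threshold policy, because $|y|$ and $v$ are then deterministic at packet times. This includes a fixed threshold on $s$.

Let $\Gamma_j$ be the random block-diagonal matrix whose $i$th block is $I$ if monitor $i$ misses all of the first $j$ packets, and $0$ otherwise. Put $\Sigma=\mathbf 1\mathbf 1^T\otimes W$ and $\Omega=\operatorname{diag}(\omega_i)\otimes I$. For a symmetric $Mn\times Mn$ matrix $P$, let $P_j=\Gamma_jP\Gamma_j$ and
$$
\mathcal G(P)=\sum_{j\ge0}\mathsf E\operatorname{tr}(\Sigma P_j),\qquad
\mathcal R(P)=\sum_{j\ge0}\mathsf E\big[2\operatorname{tr}(\Sigma P_j)P_j+4P_j\Sigma P_j\big].
$$

**Theorem 1.** *If $\mathcal R(P)\preceq\rho\,\Omega$ with $\rho>0$, then $C\ge\mathcal G(P)^2/\rho$. If $\mathcal R(P)=\rho\,\Omega$, this bound is attained by any policy that keeps $e$ bounded and transmits only when $e^TPe=\sqrt{\theta\rho}$.*

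**Theorem 2.** *Let $n=1$ and $M\ge2$. Reliable multicast is optimal, for some $b$, if and only if $M=2$ and*
$$
\omega_i\ \propto\ \frac1{1-\lambda_i}-\frac1{2(1-\lambda_1\lambda_2)},\qquad i=1,2.\tag{3}
$$
*In that case,*
$$
C=\frac16\Big(\frac1{1-\lambda_1}+\frac1{1-\lambda_2}-\frac1{1-\lambda_1\lambda_2}\Big).
$$

**Remark 1.** Assign to each set of monitors the mean number of packets needed to reach all of its members. The right side of (3) is the Shapley value of this cost game. Two identical monitors satisfy (3). With three or more monitors, no choice of weights or erasure probabilities makes reliable multicast optimal.

**Theorem 3.** *Let the monitors be identical.*

*(a) We have $(1-O(M^{-1/2}))\,C_\infty\le C_M\le C_\infty$, where the implied constant depends only on $\lambda$.*

*(b) Let $W=I/n$, and suppose that $n\ge2$ or $\lambda\le2-\sqrt3$. Then*
$$
C_\infty=\frac{1+\lambda}{2(1-\lambda)}-\frac{1+\lambda^2}{(n+2)(1-\lambda^2)}.\tag{4}
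$$
*It is attained by sending one packet whenever $|y|^2$ reaches $\sigma_2\sqrt{\theta/C_\infty}$.*

*(c) Let $\lambda\le1/4$, and choose orthonormal coordinates with $W=\operatorname{diag}(w_l)$. The equations*
$$
2w_l(\sigma_2-2\sigma_3\beta_l+\sigma_4\beta_l^2)=\beta_l(\sigma_3-\sigma_4\bar\beta),\qquad\bar\beta=\sum_lw_l\beta_l,\tag{5}
$$
*have a solution with $0<\beta_l<1/(1+\lambda)$ for all $l$. For such a solution, put $\rho=2(\sigma_2-\sigma_3\bar\beta)$. Then $C_\infty=(\sigma_1-\sigma_2\bar\beta)^2/\rho$. It is attained by sending one packet whenever $s-\sum_l\beta_ly_l^2$ reaches $\sqrt{\theta\rho}$.*

**Remark 2.** For a scalar source, Theorem 1 with $P=1$ and Theorems 2 and 3 give
$$
C_1=\frac{1+\lambda}{6(1-\lambda^2)},\qquad C_2=\frac{1+2\lambda}{6(1-\lambda^2)},\qquad C_\infty=\frac{1+6\lambda+\lambda^2}{6(1-\lambda^2)},
$$
the last for $\lambda\le2-\sqrt3$. The first term of (4) is the constant of periodic sampling, so the second term is the gain from watching the source. Parts (b) and (c) also solve the single-link problem without acknowledgments in the same regimes.

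**Theorem 4.** *Let the monitors be identical, $n=1$, and $\lambda>2-\sqrt3$.*

*(a) The least loss of a threshold policy is $2\sqrt{\theta C_{\rm th}}$, where*
$$
C_{\rm th}=\min_{r\in\{1,2,\dots\}}r\,\psi(\lambda^r)<\psi(\lambda).
$$
*It is attained by $r$-fold repetition with a minimizing $r$. In particular, (4) fails.*

*(b) We have*
$$
\frac{1+\lambda+\lambda^2}{3(1-\lambda^2)}\le C_\infty\le C_{\rm th},\qquad\sqrt{C_{\rm th}/C_\infty}<1.13.
$$

*(c) If $\lambda$ is sufficiently close to one, then $C_\infty<C_{\rm th}$. The best threshold policy is improved by occasionally sending an extra packet when $y=0$.*

**Remark 3.** As $\lambda\to1$, the best $r$ satisfies $\lambda^r\to0.134$ approximately, so each sample is repeated until about 87% of the audience has it. The extra packet in (c) is sent when $s=y^2+v$ is as small as it can be between packets. It leaves the mean error unchanged and serves only to reduce the disagreement.

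The last result connects $C$ with the slotted model.

**Proposition 1.** *Consider Problem 1 of [1] with $M$ monitors, state matrix $I$, process noise covariance $W$, constant parameters, independent erasures, and the Kalman filter in steady state. Let $\Phi_N(\theta)$ be the least loss over horizon $N$ with the linear decoders of [1]. As $\theta\to\infty$, both the lower and the upper limit over $N$ of $\Phi_N(\theta)/(N\sqrt\theta)$ tend to $2\sqrt C$.*

## IV. Derivation of Main Results

### A. Proof of Theorem 1

Put $Q(e)=e^TPe/\sqrt{\theta\rho}$ and $g=2\mathcal G(P)\sqrt{\theta/\rho}$. Define the polynomial
$$
V(e)=\theta\sum_{j\ge0}\mathsf E\big[2Q(\Gamma_je)-Q(\Gamma_je)^2\big].
$$
The series converges geometrically, and $V(e)\le c|e|^2$ for some constant $c$. One packet shifts the index $j$ by one, so
$$
V(e)-\mathsf EV(\Gamma_1e)=\theta-\theta\,(1-Q(e))^2 .
$$
Between packets, $e$ has generator $\mathcal L=\frac12\operatorname{tr}(\Sigma\nabla^2)$. Differentiation gives
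$$
\mathcal LV=g-e^T\mathcal R(P)e/\rho .
$$
Let $e^{(k)}$ be the error just before packet $k$. The erasure pattern of that packet is independent of $(\tau_k,e^{(k)})$. Itô's formula therefore yields
$$
\begin{aligned}
\mathsf E\Big[\theta N_T+\int_0^Te^T\Omega e\,dt\Big]
={}&gT-\mathsf EV(e_T)+\theta\,\mathsf E\sum_{k\le N_T}\big(1-Q(e^{(k)})\big)^2\\
&+\mathsf E\int_0^Te^T\big(\Omega-\mathcal R(P)/\rho\big)e\,dt.
\end{aligned}\tag{6}
$$
To justify this, stop after $K$ packets, use $|e_{i,t}|\le2\sup_{[0,T]}|x|$, and let $K\to\infty$. Dominated convergence applies to $V$, and monotone convergence applies to the other terms.

The last two terms of (6) are nonnegative. If $\Phi<\infty$, then $\mathsf E|e_T|^2$ is bounded along some sequence $T\to\infty$. Hence $\Phi\ge g$. The same argument for $-P$ gives $\Phi\ge|g|$, which is the lower bound. Under the conditions of the second claim, the last two terms vanish and $V(e_T)$ is bounded, so $\Phi=g$. ∎

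### B. Proof of Theorem 2

For a set $S$ of monitors, let $G_S$ be the number of packets needed to reach all of $S$. Write $\nu(S)=\mathsf EG_S$, and let $\nu$ be its value for the full set. By (1), reliable multicast has loss $\theta\nu/b^2+b^2/6$, so its constant is $\nu/6$.

*Step 1: Sufficiency.* Let $M=2$ and $e^TPe=e_1^2-e_1e_2+e_2^2$. Then $\operatorname{tr}(\Sigma P_j)=1$ whenever $\Gamma_j\ne0$, so $\mathcal G(P)=\nu$.

The matrix inside the expectation in $\mathcal R(P)$ equals $3I$ if both monitors are still unserved. It equals $6\Gamma_j$ if exactly one is. Hence $\mathcal R(P)$ is diagonal, with $i$th entry
$$
6\sum_{j\ge0}\Big(\lambda_i^j-\tfrac12(\lambda_1\lambda_2)^j\Big).
$$
These entries sum to $6\nu$. Under (3), therefore, $\mathcal R(P)=6\nu\,\Omega$, and Theorem 1 gives $C\ge\nu/6$.

*Step 2: A perturbation.* Now let $M\ge2$ be arbitrary. By scaling, take $\theta=1/(6\nu)$. The best reliable multicast then has $b=1$ and loss $1/3$.

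Consider a policy made of i.i.d. cycles that have finite mean length and bounded errors, and that start and end with $e=0$. Let $H(z)=2z^2-z^4$, so that $H''/2=2-6z^2$. By Itô's formula, six times the mean cost of a cycle minus twice its mean length equals
$$
\frac{\mathsf E[\text{number of packets}]}{\nu}-\sum_i\omega_i\,\mathsf E\sum_{\text{receptions by }i}H(e_i),\tag{7}
$$
where $e_i$ is evaluated just before the reception. By the renewal-reward theorem, the policy has loss below $1/3$ if (7) is negative. For reliable multicast, (7) is zero.

Fix a nonempty proper subset $S$. With positive probability, the first packet of a cycle misses exactly $S$. Up to a common sign, the errors are then $1$ on $S$ and $0$ on $S^c$. Under reliable multicast, the rest of the cycle contributes
$$
\Delta(S)=\nu(S)/\nu-\sum_{i\in S}\omega_i
$$
to (7). On this event, let the encoder instead wait until the source moves by $-1$ or by $\varepsilon>0$.

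- If the source moves by $-1$, which has probability $\varepsilon/(1+\varepsilon)$, the errors are $0$ on $S$ and $-1$ on $S^c$. Retransmit until $S^c$ is served. The contribution is $\Delta(S^c)$.
- Otherwise, retransmit until $S$ is served. Then wait for a further move of $\pm1$, and retransmit until everyone is served. Each monitor has at most two receptions with nonzero error, and $H'$ vanishes at $0$ and $\pm1$. The contribution is therefore $\Delta(S)+O(\varepsilon^2)$.

The conditional change in (7) is $\varepsilon(\Delta(S^c)-\Delta(S))+O(\varepsilon^2)$. Since $S$ and $S^c$ can be exchanged, optimality of reliable multicast requires $\Delta(S)=\Delta(S^c)$.

*Step 3: Necessity.* For $M=2$, this equality is (3). For $M\ge3$, partition the monitors into nonempty sets $S_1,S_2,S_3$. Inclusion–exclusion for maxima gives
$$
\mathsf E\min_lG_{S_l}=\sum_l\nu(S_l)-\sum_l\nu(S_l^c)+\nu .
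$$
Hence
$$
\sum_l\big(\Delta(S_l)-\Delta(S_l^c)\big)=\frac{\mathsf E\min_lG_{S_l}}{\nu}>0,
$$
and at least one of the required equalities fails. ∎

### C. Proof of Theorem 3

Acknowledgment-free policies are available for every $M$, so $C_M\le C_\infty$. The other half of (a) follows from Lemma 1.

*Step 1: The lower bound without acknowledgments.* Take $W$ diagonal and $B=\operatorname{diag}(\beta_l)$. Put
$$
Q_j=\lambda^js-\lambda^{2j}y^TBy .
$$
By (2), a packet turns $Q_j$ into $Q_{j+1}$, and the generator $\mathcal L$ acts on $y$ with $v$ fixed. Let $u_l$ be the left side of (5) minus its right side. Then
$$
\mathcal G:=\sum_{j\ge0}\mathcal LQ_j=\sigma_1-\sigma_2\bar\beta
$$
and
$$
\begin{aligned}
\mathcal R:=\sum_{j\ge0}\mathcal L(Q_j^2)
&=\sum_{j\ge0}\Big[2(\lambda^j-\bar\beta\lambda^{2j})Q_j+4\lambda^{2j}y^TW(I-\lambda^jB)^2y\Big]\\
&=2(\sigma_2-\sigma_3\bar\beta)\,s+2\sum_lu_ly_l^2 .
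\end{aligned}\tag{8}
$$
The proof of Theorem 1 applies with $Q_j/\sqrt{\theta\rho}$ in place of $Q(\Gamma_je)$, and with $s$ in place of both $e^T\Omega e$ and $|e|^2$. It gives
$$
\mathcal R\le\rho s\ \text{ whenever }|y|^2\le s\quad\Longrightarrow\quad C_\infty\ge\mathcal G^2/\rho.\tag{9}
$$
If $\mathcal R=\rho s$, equality is attained by any policy that keeps $s$ bounded and transmits only when $Q_0=\sqrt{\theta\rho}$.

Any real solution of (5) gives $\mathcal R=\rho s$ with $\rho=2(\sigma_2-\sigma_3\bar\beta)$. This $\rho$ is positive. Indeed, averaging the first line of (8) over $y\sim\mathcal N(0,W)$ with $s=|y|^2$ gives $\rho\ge2\sum_j(\lambda^j-\bar\beta\lambda^{2j})^2>0$.

We will use the identity
$$
\frac{\sigma_2\sigma_4}{\sigma_3^2}=1+\eta,\qquad\eta=\frac1{m(m+2)},\qquad m=\lambda+\frac1\lambda>2 .
$$

*Step 2: Isotropic sources.* With $w_l=1/n$ and $\beta_l=\beta$, equation (5) becomes
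$$
(n+2)\sigma_4\beta^2-(n+4)\sigma_3\beta+2\sigma_2=0.\tag{10}
$$
It has a real root if and only if $n^2\ge8(n+2)\eta$. For $n\ge2$ this always holds, since $\eta<1/8$. For $n=1$ it says $m\ge4$, that is, $\lambda\le2-\sqrt3$.

Let $C^\circ$ be the right side of (4). Comparing coefficients of $\beta$ shows that
$$
(\sigma_1-\sigma_2\beta)^2-2C^\circ(\sigma_2-\sigma_3\beta)
$$
is $\sigma_2^2/((n+2)\sigma_4)$ times the left side of (10). At a root, (9) thus gives $C_\infty\ge C^\circ$.

Conversely, transmit whenever $|y|=b$. Each packet maps $v$ to $\lambda v+\lambda(1-\lambda)b^2$, so $v\to\lambda b^2$. By (1), the frequency and MSE are
$$
R=\frac1{(1-\lambda^2)b^2},\qquad D=b^2\Big(\frac{n(1+\lambda^2)}{2(n+2)}+\lambda\Big).\tag{11}
$$
Their product is $C^\circ$, and the stated threshold makes $\theta R=D$. This proves (b).

*Step 3: General covariance.* Substitute $\beta_l=(\sigma_3/\sigma_4)(1-z_l)$. Then (5) becomes
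$$
Z(1-z_l)-2w_l(z_l^2+\eta)=0,\qquad Z=\sum_lw_lz_l .
$$
Fix $Z\in[3/14,1]$. The left side of the first equation decreases strictly in $z_l\in[3/14,1]$ and is negative at $z_l=1$. It is positive at $z_l=3/14$, because $\lambda\le1/4$ gives $2\eta\le32/425<15/196$. It therefore has a unique root $z_l(Z)$ in this interval, continuous in $Z$.

The map $Z\mapsto\sum_lw_lz_l(Z)$ sends $[3/14,1]$ into itself and so has a fixed point. Since $\sigma_3/\sigma_4\le1+\lambda^3$, the resulting solution satisfies
$$
0<(1+\lambda)\beta_l\le\tfrac54\cdot\tfrac{65}{64}\cdot\tfrac{11}{14}<1 .
$$

For any solution as in (c), let $\varepsilon=1-(1+\lambda)\max_l\beta_l>0$. Then $\varepsilon s\le Q_0\le s$, and
$$
Q_0-Q_1=(1-\lambda)\big(s-(1+\lambda)y^TBy\big)\ge(1-\lambda)\varepsilon Q_0 .
$$
Each packet of the stated policy thus takes $Q_0$ below its threshold by a fixed margin. Consequently $s$ is bounded, packet times do not accumulate, and every packet is sent with $Q_0=\sqrt{\theta\rho}$. Step 1 gives (c). ∎

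### D. Proof of Theorem 4

*Step 1: Threshold policies.* A burst of $r$ packets acts as one packet with erasure probability $\lambda^r$. By (11), $r$-fold repetition has constant $r\psi(\lambda^r)$. Put $\delta=\ln(1/\lambda)$. Then
$$
2\psi(\lambda^2)-\psi(\lambda)=\frac{(\cosh\delta-1)(\cosh\delta-2)}{3\sinh2\delta},\tag{12}
$$
which is negative for $\lambda>2-\sqrt3$.

Now take any threshold policy. Replacing $b_k$ by the value of $|y|$ at which packet $k$ is actually sent, we may assume $b_k\ge\lambda b_{k-1}$, with $b_0=0$. The mean waiting time for packet $k$ is $t_k=b_k^2-\lambda^2b_{k-1}^2\ge0$. Just after packet $k-1$, (2) gives
$$
y^2=\sum_{l<k}\lambda^{2(k-l)}t_l,\qquad s=\sum_{l<k}\lambda^{k-l}t_l .
$$
By (1), the mean error cost of the next waiting period is $t_k(t_k+2y^2)/6+(s-y^2)t_k$. Summing,
$$
\mathsf E\int_0^{\tau_K}s_t\,dt=\frac16\sum_{k,l\le K}\big(3\lambda^{|k-l|}-2\lambda^{2|k-l|}\big)t_kt_l.\tag{13}
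$$

Let $T=\sum_{k\le K}t_k+K^{2/3}$. The waiting times are independent with bounded means and variances, so $\mathsf P(\tau_K>T)\to0$. Since $s$ is bounded, the cost up to packet $K$ has $L^2$ norm $O(K)$. By the Cauchy–Schwarz inequality and Lemma 2, the mean cost up to time $T$ is at least
$$
\theta K+C_{\rm th}T^2/K-o(K)\ge(1-o(1))\,2\sqrt{\theta C_{\rm th}}\;T .
$$
This proves (a).

*Step 2: Bounds on $C_\infty$.* Equation (10) now has no real root, so the coefficient of $y^2$ in (8) is positive for every $\beta$. Using $y^2\le s$, we can apply (9) with $\rho=6(\sigma_2-2\sigma_3\beta+\sigma_4\beta^2)$. The choice $\beta=(1+\lambda^2)/(1+\lambda)$ gives
$$
\mathcal G=\frac{2\lambda\sigma_2}{1+\lambda},\qquad\rho=\frac{12\lambda^2\sigma_2}{(1+\lambda)^2(1+\lambda+\lambda^2)},
$$
and hence
$$
C_\infty\ge\frac{1+\lambda+\lambda^2}{3(1-\lambda^2)}=\frac{2\cosh\delta+1}{6\sinh\delta}\ge\frac1{2\delta}.
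$$

Let $\kappa(\ell)=\sinh\ell/(\cosh\ell+3)$ and $f(\ell)=\ell/(6\kappa(\ell))$, so that $\delta C_{\rm th}=\min_rf(r\delta)$. The function $\ell\kappa'-\kappa$ starts at $0$ and tends to $-1$. Its derivative has the sign of $7-3\cosh\ell$. Thus $f$ decreases up to a unique minimizer $\ell_*\approx2.01$ and then increases.

Let $\ell_c=\operatorname{arccosh}2>\delta$. By (12), $f(\ell_c)=f(2\ell_c)$, and this value is below $0.634$. Some multiple of $\delta$ lies in $[\ell_c,2\ell_c]$. Therefore $C_{\rm th}/C_\infty<1.268<1.13^2$, which proves (b).

*Step 3: An extra packet.* Take the best repetition policy and put $q=\lambda^r$. Its threshold balances the two parts of the loss, so
$$
6r\theta=b^4(1-q^2)(1+6q+q^2).
$$
Between two bursts, $y$ visits zero with probability $1-q$. At the first such visit, toss a coin to decide whether to send one extra packet. Let $\alpha$ be the overall probability of an extra packet in a cycle.

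The extra packet changes neither $y$ nor the burst times. It multiplies $v$ by $\lambda$, and the remaining waiting time has mean $b^2$. The stationary mean of $v$ at the start of a cycle is therefore
$$
\bar v=\frac{q(1-q)b^2}{1-q+q(1-\lambda)\alpha}.
$$
The part of the mean cycle cost that depends on $\alpha$ is $\theta\alpha+\bar v\,b^2\big(1-q^2-(1-\lambda)\alpha\big)$. Its derivative at $\alpha=0$, multiplied by $6r/b^4$, is
$$
(1-q^2)(1+6q+q^2)-6r(1-\lambda)\,q(1+q+q^2).\tag{14}
$$
As $\lambda\to1$, we have $r(1-\lambda)\to\ell_*$ and $q\to q_*=e^{-\ell_*}$. The equation $\kappa(\ell_*)=\ell_*\kappa'(\ell_*)$ reads
$$
(1-q_*^2)(1+6q_*+q_*^2)=\ell_*q_*(6+4q_*+6q_*^2).
$$
So (14) tends to $-2\ell_*q_*^2<0$. For $\lambda$ near one, a small $\alpha>0$ lowers the loss. ∎

### E. Proof of Proposition 1

In steady state, the encoder's estimate is a Gaussian random walk with increment covariance $W$. We view it as $x_t$ sampled at integer times. The filtering error and the one-slot delay add a constant per slot, which is negligible compared with $\sqrt\theta$.

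A slotted policy of horizon $N$, followed by instantaneous retransmission until everyone is served, can be repeated to give a policy of Section II. Hence $\Phi_N(\theta)\ge2N\sqrt{\theta C}-O(1)$ for fixed $\theta$.

For the converse, rescale so that $\theta=1$ and the slot length $h$ tends to zero. Run a nearly optimal policy on a long interval $[0,T]$, discarding packets after the $K$th. By dominated convergence, the truncation costs little if $K$ is large.

The slotted encoder simulates Brownian bridges between its samples. It sends packet $k$, with the current value, in the first free slot at or after $\tau_k$. This is causal, and every delay is at most $Kh$. By path continuity and dominated convergence, the cost on $[0,T]$ converges as $h\to0$.

The encoder then transmits until each monitor has received a packet, and restarts. This takes a bounded mean number of packets and leaves errors of mean square $O(h)$. Letting $h\to0$, then $K\to\infty$, and then $T\to\infty$ gives the upper bound. ∎

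## V. Numerical Example

The table evaluates the constants for a scalar source and identical monitors. For comparison, it includes periodic sampling and the send-on-delta rule, which transmits whenever the source has moved a fixed distance since the last transmission (cf. [9]). The latter has constant $1/6+\lambda/(1-\lambda)$.

| $\lambda$ | $C_1$ | $C_2$ | $C_\infty$ | Best $r$ | Send-on-delta | Periodic |
|---|---|---|---|---|---|---|
| 0.10 | 0.185 | 0.202 | 0.271 | 1 | 0.278 | 0.611 |
| 0.25 | 0.222 | 0.267 | 0.456 | 1 | 0.500 | 0.833 |
| 0.50 | 0.333 | 0.444 | [0.777, 0.897] | 3 | 1.167 | 1.500 |
| 0.90 | 1.667 | 2.456 | [4.754, 5.899] | 19 | 9.167 | 9.500 |

The intervals come from Theorem 4(b), and repetition attains their upper ends. At $\lambda=0.9$ and equal packet frequency, send-on-delta lowers the MSE of periodic sampling by about 4%, whereas repetition lowers it by about 38%. These figures hold for every $M$, while the constant of reliable multicast grows like $\ln M$.

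## VI. Conclusions

For a scalar Wiener source and hold decoders, reliable multicast is optimal for two suitably weighted monitors and never for three or more. For a large audience of identical monitors, acknowledgments can be dropped. In the regimes of Theorem 3, an explicit trigger based on the mean error and the disagreement is then asymptotically optimal. For scalar sources, repetition starts to pay exactly at $\lambda=2-\sqrt3$, and threshold policies cease to be optimal as $\lambda\to1$.

We have not determined the exact constant for finite $M\ge3$, or for two monitors outside Theorem 2. The value of $C_\infty$ also remains open for scalar sources with $\lambda>2-\sqrt3$ and for general covariances with $\lambda>1/4$.

## VII. Appendix

The first lemma bounds the value of acknowledgments.

**Lemma 1.** *For $M$ identical monitors and any policy with loss $\Phi$, some acknowledgment-free policy has loss at most $(1+cM^{-1/2})\Phi$, where $c$ depends only on $\lambda$.*

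*Proof.* The encoder runs the given policy on privately simulated erasures. The packet frequency is unchanged, and the MSE is the average of $s$ in (2). We compare it with the MSE of the simulated monitors one coordinate at a time, so we may take $x$ scalar with unit variance.

Let $\bar y$, $\bar s$, and $\bar m$ be the averages of $e_i$, $e_i^2$, and $e_i^4$ over the simulated monitors. Fix $T$. Let $\bar m_k$ be the value of $\bar m$ just before packet $k\le N_T$, and let $\bar m_{N_T+1}$ be its value at time $T$. Itô's formula for $\bar m$ gives
$$
A:=\mathsf E\sum_{k\le N_T+1}\bar m_k\le\frac6{1-\lambda}\,\mathsf E\int_0^T\bar s\,dt .
$$
Write $\|u\|_p=(\mathsf E\sum_k|u_k|^p)^{1/p}$. The increments $\zeta_k=x_{\tau_k\wedge T}-x_{\tau_{k-1}\wedge T}$ satisfy $\zeta_k^4\le8(\bar m_k+\bar m_{k-1})$, where $\tau_0=0$ and $\bar m_0=0$. Thus $\|\zeta\|_4\le2A^{1/4}$.

Let $D_k$ and $S_k$ be the values of $y-\bar y$ and $s-\bar s$ just after packet $k$, and set them to zero for $k=0$ and $k>N_T$. For $1\le k\le N_T$,
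$$
D_k=\lambda D_{k-1}+\alpha_k,\qquad S_k=\lambda(S_{k-1}+2D_{k-1}\zeta_k)+\alpha_k' .
$$
Here $\alpha_k$ and $\alpha_k'$ are averages over $i$ of $e_i$ and $e_i^2$, each multiplied by independent centered variables bounded by one. Hence $\|\alpha\|_4^4\le3A/M^2$ and $\|\alpha'\|_2^2\le A/M$. Summing the geometric recursions and applying Hölder's inequality gives
$$
\|D\|_4=O(A^{1/4}M^{-1/2}),\qquad\|S\|_2=O(A^{1/2}M^{-1/2}).
$$
Between packets $k-1$ and $k$, we have $s-\bar s=S_{k-1}+2D_{k-1}(x_t-x_{\tau_{k-1}})$. Optional stopping and Hölder's inequality now give
$$
\mathsf E\int_0^T(s-\bar s)\,dt=\mathsf E\sum_k\Big(S_{k-1}\zeta_k^2+\tfrac23D_{k-1}\zeta_k^3\Big)=O(AM^{-1/2}).\qquad∎
$$

The second lemma says that the quadratic form (13) is asymptotically minimized by equal masses at equal spacing. The form is indefinite for $\lambda>2-\sqrt3$ and large $K$, so convexity does not apply. Step 1 of the proof borrows the idea of cutting and reflecting from the study of periodic minimizers [13], [14].

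**Lemma 2.** *Fix $\lambda\in(0,1)$ and let $C_{\rm th}=\min_rr\psi(\lambda^r)$. As $K\to\infty$, uniformly over $t_1,\dots,t_K\ge0$,*
$$
\frac16\sum_{k,l\le K}\big(3\lambda^{|k-l|}-2\lambda^{2|k-l|}\big)t_kt_l\ge(1-o(1))\frac{C_{\rm th}}K\Big(\sum_kt_k\Big)^2 .
$$

*Proof.* A *configuration* is a nonzero periodic sequence $t_k\ge0$, $k\in\mathbb Z$. We view it as a measure $\mu$ with mass $t_k$ at $k\delta$, where $\delta=\ln(1/\lambda)$. Put $X=e^{-|\cdot|}*\mu$ and $Y=e^{-2|\cdot|}*\mu$. These are the unique bounded solutions of
$$
X-X''=2\mu,\qquad4Y-Y''=4\mu.\tag{15}
$$
Let $F$ be the average of $t_k\big(2-3X(k\delta)+2Y(k\delta)\big)$ over a period.

It suffices to prove $F\le1/(6C_{\rm th})$ for every configuration. To see this, pad $t_1,\dots,t_K$ with $\lceil\sqrt K\rceil$ zeros and extend periodically. This adds $O(\lambda^{\sqrt K})(\sum t_k)^2$ to the quadratic form. Maximizing $F$ over scalar multiples of the result gives the lemma.

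*Step 1: Reflection.* Call an atom $p$ of $\mu$ a *peak* if $X'(p-)\ge0\ge X'(p+)$. Any other atom is *falling*, with $X'(p-)<0$, or *rising*, with $X'(p+)>0$. Since $X$ is periodic and strictly convex between atoms, peaks exist. Between consecutive peaks, $X$ first decreases and then increases, where either part may be empty. Call a configuration *simple* if it is symmetric about each of its peaks.

Cut a period at its peaks. Split the mass of each peak $p$, giving $X'(p-)/2$ to the left piece and $-X'(p+)/2$ to the right piece. Extend $X$ from one piece by repeated reflection. By (15), the extension is the function $X$ of a simple configuration, whose masses are those of the piece, doubled at the ends.

The integrals $\int d\mu$ and $\int X\,d\mu$ over a period are the sums of those over the pieces. Moreover,
$$
\int Y\,d\mu=\max_\phi\Big\{2\int\phi\,d\mu-\int\big(\phi^2+\tfrac14\phi'^2\big)\Big\},
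$$
where $\phi$ ranges over periodic $H^1$ functions. Maximizing separately on each piece can only increase this value. On a piece, the maximizer is the function $Y$ of the reflected configuration. Hence $F$ is at most a convex combination of its values on the simple configurations obtained from the pieces.

*Step 2: A maximizer exists.* Consider a simple configuration with peaks $L$ sites apart. Along each monotone part, the values $X(k\delta)$ shrink by a factor of at least $\cosh\delta$ per site as we move away from the peak. Since $t_k\le Y(k\delta)\le X(k\delta)$, the $k$th term of $F$ is at most $2X(k\delta)$, and it is nonpositive if $X(k\delta)\ge2$. Thus $F\le c/L$, where $c$ depends only on $\delta$.

As $\sup F>0$, only finitely many $L$ matter, and the corresponding configurations share a period. For a fixed period, $F$ attains its maximum, because the quadratic form dominates $\sum t_k^2$ on nonnegative sequences. By Step 1, some simple configuration maximizes $F$ among all configurations. Fix one.

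*Step 3: Optimality conditions.* List its atoms as $p_i$, $i\in\mathbb Z$. Put $\ell_i=p_i-p_{i-1}$, $c_i=\cosh\ell_i$, $X_i=X(p_i)$, and $Y_i=Y(p_i)$.

Over any multiple of the period, let $U_1$ and $U_2$ be the positive definite matrices that map masses at the atoms to $(X_i)$ and $(Y_i)$. The first- and second-order conditions are
$$
3X_i-2Y_i=1,\qquad3U_1\succeq2U_2 .
$$
Therefore $J=6U_2^{-1}-4U_1^{-1}$ satisfies $J\succeq0$ and $JX=2U_2^{-1}\mathbf 1$. Solving (15) between atoms shows that $2U_m^{-1}$ is the sum, over the gaps, of the blocks
$$
\frac1{\sinh m\ell_i}\begin{pmatrix}\cosh m\ell_i&-1\\-1&\cosh m\ell_i\end{pmatrix}.
$$
Define
$$
a_i=\frac{2c_i^2-3}{\sinh2\ell_i},\qquad d_i=\frac{4c_i-3}{\sinh2\ell_i},\qquad\xi_i=\frac{c_i+1}{c_i+3},
$$
and note that $(a_i+d_i)\xi_i=\tanh\ell_i$. The two conditions become
$$
\sum_i\big[a_i(z_{i-1}^2+z_i^2)+2d_iz_{i-1}z_i\big]\ge0\tag{16}
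$$
for all finitely supported $z$, and for periodic $z$ when summed over a common period, and
$$
a_i(\xi_i-X_i)+d_i(\xi_i-X_{i-1})+a_{i+1}(\xi_{i+1}-X_i)+d_{i+1}(\xi_{i+1}-X_{i+1})=0.\tag{17}
$$

We always have $a_i<1$ and $d_i>0$. Testing (16) with the values $1,-1$ at the ends of gap $i$ gives $a_i-d_i>-1$. Since $a_i-d_i=(c_i-2)/\sinh\ell_i$, this means $e^{\ell_i}>2$. Consequently
$$
c_i>5/4,\qquad a_i>0,\qquad\xi_i>9/17 .
$$
Put $h_i=a_i-d_i^2/a_i$, which has the sign of $c_i-2$.

*Step 4: All gaps are equal.* This is clear if every atom is a peak. Otherwise, after a shift and possibly a reflection, $p_0$ is a peak and $p_1$ is falling. The latter means $X_0>c_1X_1$. By symmetry about $p_0$, (17) gives
$$
a_1(\xi_1-X_0)+d_1(\xi_1-X_1)=0.\tag{18}
$$
Combining the two relations,
$$
X_1<\frac{2(c_1+1)}{2c_1^2+2c_1+3}<\frac{12}{23}<\frac9{17}.\tag{19}
$$
By monotonicity, and by the mirrored argument for rising atoms, $X<9/17$ at every atom that is not a peak.

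Suppose first that $p_2$ is a peak. Eliminating $X_0$ and $X_2$ by (18) and its mirror image, we obtain
$$
h_1(\xi_1-X_1)+h_2(\xi_2-X_1)=0,
$$
where both brackets are positive. Applying (16) to vectors symmetric about $p_0$ and $p_2$, and minimizing over $z_0$ and $z_2$, gives $h_1+h_2\ge0$. If $h_i<0<h_j$, then $\xi_i<\xi_j$ and $|h_i|\le h_j$, which makes the displayed sum positive. So $h_1=h_2=0$ and $c_1=c_2=2$, and all gaps are equal.

Suppose next that $p_2$ is not a peak. Then (17) and (18) give
$$
h_1(\xi_1-X_1)+a_2(\xi_2-X_1)+d_2(\xi_2-X_2)=0,
$$
where all three brackets are positive. Hence $c_1<2$ and
$$
(h_1+a_2)(\xi_1-X_1)<a_2(\xi_1-\xi_2).\tag{20}
$$
Apply (16) to vectors symmetric about $p_0$ and supported on $p_{-2},\dots,p_2$. Minimizing over $z_0$ and $z_2$ gives
$$
h_1+a_2\ge\frac{d_2^2}{a_2+a_3}>\frac{d_2^2}{a_2+1}.
$$
By (20), $\xi_2<\xi_1$, so $5/4<c_2<c_1<2$. In this range, $d_2>a_2$ and $d_2>(4c_2-3)/(2c_2^2)\ge5/8$. Thus
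$$
\frac{h_1+a_2}{a_2}>\frac{d_2}{d_2+1}>\frac5{13}.
$$
On the other hand, write $c=c_1$. From (19), $\xi_2>9/17$, and $2c^2-3>2(c^2-25/16)$, we get
$$
\frac{\xi_1-X_1}{\xi_1-\xi_2}>\frac{17(c+1)(2c^2-3)}{8(c-5/4)(2c^2+2c+3)}>\frac{17}8\cdot\frac{2(c+1)(c+5/4)}{2c^2+2c+3}\ge\frac{17}8\cdot\frac54>\frac{13}5 .
$$
The third inequality is equivalent to $2c^2-8c+5\le0$, which holds on $[5/4,2]$. The last two displays contradict (20), so this case cannot occur.

*Step 5: The maximum.* All gaps equal $r\delta$ for some integer $r$. With $q=\lambda^r$,
$$
\sum_{j\in\mathbb Z}\big(3q^{|j|}-2q^{2|j|}\big)=6\psi(q).
$$
Averaging $3X_i-2Y_i=1$ over the atoms shows that their mean mass is $1/(6\psi(q))$. The same relation shows that $F$ is the mean mass per site. Hence $F=1/(6r\psi(\lambda^r))\le1/(6C_{\rm th})$. ∎

## References

[1] T. Soleymani and D. Gündüz, "State estimation over broadcast and multi-access channels in an unreliable regime," arXiv:2308.16085, 2023.

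[2] K. J. Åström and B. Bernhardsson, "Comparison of Riemann and Lebesgue sampling for first order stochastic systems," in *Proc. IEEE Conf. Decision and Control*, 2002.

[3] M. Rabi, G. V. Moustakides, and J. S. Baras, "Adaptive sampling for linear state estimation," *SIAM J. Control Optim.*, vol. 50, pp. 672–702, 2012.

[4] K. Nar and T. Başar, "Sampling multidimensional Wiener processes," in *Proc. IEEE Conf. Decision and Control*, pp. 3426–3431, 2014.

[5] Y. Sun, Y. Polyanskiy, and E. Uysal, "Sampling of the Wiener process for remote estimation over a channel with random delay," *IEEE Trans. Inf. Theory*, vol. 66, pp. 1118–1135, 2020.

[6] J. Pan, Y. Sun, and N. B. Shroff, "Sampling for remote estimation of the Wiener process over an unreliable channel," arXiv:2310.11037, 2023.

[7] T. Henningsson, *Stochastic Event-Based Control and Estimation*, Ph.D. thesis, Lund University, 2012.

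[8] M. Thelander Andrén, B. Bernhardsson, A. Cervin, and K. Soltesz, "On event-based sampling for LQG-optimal control," arXiv:1703.10489, 2017.

[9] M. Rabi and K. H. Johansson, "Scheduling packets for event-triggered control," in *Proc. European Control Conf.*, 2009.

[10] R. Blind and F. Allgöwer, "On time-triggered and event-based control of integrator systems over a shared communication system," *Math. Control Signals Systems*, vol. 25, 2013.

[11] J. Zhong, E. Soljanin, and R. D. Yates, "Status updates through multicast networks," in *Proc. Allerton Conf.*, 2017.

[12] I. Kadota, A. Sinha, E. Uysal-Biyikoglu, R. Singh, and E. Modiano, "Scheduling policies for minimizing age of information in broadcast wireless networks," *IEEE/ACM Trans. Netw.*, vol. 26, 2018.

[13] S. Müller, "Singular perturbations as a selection criterion for periodic minimizing sequences," *Calc. Var. Partial Differential Equations*, vol. 1, 1993.

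[14] A. Giuliani, J. L. Lebowitz, and E. H. Lieb, "Ising models with long-range antiferromagnetic and short-range ferromagnetic interactions," *Phys. Rev. B*, vol. 74, 064420, 2006.
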